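# Steering imitation dynamics with static community networks: approximate implementation under weak selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** On undirected connected community networks, imitation dynamics in potential games approach restricted Nash equilibria. We show that a directed network can instead make the population pursue an objective chosen by its designer. We assume that imitation rates are smooth, positive, and depend weakly enough on the rewards. The game is only known to lie in a bounded, uniformly Lipschitz class in which at least three actions satisfy a common non-dominance condition. For every rule assigning target states to these games and every $\varepsilon>0$, we construct one static connected network that approximately implements the rule, in every game of the class, for a fraction $1-\varepsilon$ of the time. This holds from an open set of initial states that constrains only a fraction $\varepsilon$ of the population. In particular, a single network attains nearly optimal social cost in a whole class of congestion games, without tolls or stubborn players. For a generic game with at least three rationalizable actions, the long-run distributions that networks can sustain under weak selection are exactly those carried by these actions.

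## I. Introduction

Imitation is among the least demanding ways to learn in a game. A player meets another one, compares rewards, and possibly copies the other's action. In a fully mixed population this leads to the replicator equation and its relatives, which eliminate dominated actions and ascend the potential in potential games [2], [3], [4].

Como, Fagnani, and Zino [1] let the meetings be governed by a network of communities. They proved that, on every connected network, rest points correspond to restricted Nash equilibria, that is, to states where all actions in use earn the same reward. For potential games on undirected connected networks, they also proved convergence to the set of such states. Their convergence analysis does not cover directed networks, although influence among people is often one-sided. This leaves open how much of the long-run outcome is decided by the game, and how much by the network.

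Related work shows that heterogeneous adaptation rates can damp oscillations [5], and that biased sampling can keep dominated actions alive [6]. The model of [1] is extended to communities of varying size in [7]. Replicator dynamics can approximate arbitrary flows when the game is designed for the purpose [8], and learning rules with auxiliary states can locally stabilize mixed equilibria [9]. Efficient outcomes in congestion games can be induced by prices [10], or by altering the salience of the routes [11].

In this paper, the designer chooses only who meets whom and the initial state of a small minority. The network is constant in time and treats all actions alike, all players follow the same rule, and the game is not known exactly. Our main result is that, under weak selection and a non-dominance condition on at least three actions, this suffices to implement any objective approximately, for most of the time. The notion is in the spirit of virtual implementation [12]. We also show that, under weak selection, no connected network can preserve an iteratively dominated action. Together, these results characterize the sustainable outcomes of generic games with at least three rationalizable actions.

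The construction turns the minority into a controller. The population makes brief visits to a few probing states. The rewards observed during these visits allow chains of communities to act as logic gates. The gates identify the game, direct the population to the target, and schedule the next visits. This is an existence result: the networks are very large, and the admissible selection strength depends on the required accuracy.

Section II presents the model, Section III the results, and Section IV the construction. Section V lists open problems, and the Appendix contains three technical proofs.

We write $\|\cdot\|$ for the $\ell^1$ norm. The simplex over a finite set $\mathcal A$ is $\mathcal Y$, its vertices are $e_i$, and $\mathcal Y_{\mathcal S}$ is the face spanned by $\mathcal S\subseteq\mathcal A$. For $q\in\mathcal Y$ and $v\in\mathbb R^{\mathcal A}$, put
$$(q\star v)_i=\frac{q_ie^{v_i}}{\sum_jq_je^{v_j}},\qquad V_i(q,v)=q_i(v_i-q^\top v).$$
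Note that $(q\star v)\star v'=q\star(v+v')$. The lower density of $\mathcal T\subseteq\mathbb R_+$ is $\liminf_{T\to\infty}|\mathcal T\cap[0,T]|/T$.

## II. Description of the model

### A. Network imitation dynamics

**Population game.** A game on the action set $\mathcal A$ is a Lipschitz map $r:\mathcal Y\to\mathbb R^{\mathcal A}$. Here $r_i(y)$ is the reward of action $i$ in the population state $y$. We write $r_{ij}=r_i-r_j$.

**Community network.** A network consists of a finite set $\mathcal H$ of communities, sizes $\eta_h>0$ that sum to one, and a constant nonnegative matrix $W$ with positive diagonal. It is *connected* if $W$ is irreducible. The system state lists the action distributions $p_h\in\mathcal Y$ of the communities. It is *fully supported* if $y=\sum_h\eta_hp_h$ has positive entries.

**Imitation mechanism.** An $i$-player who meets a $j$-player switches to $j$ at rate $f_{ij}(y)$. In the variables $p_h$, the dynamics of [1] read
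$$\dot p_h=\sum_{k}W_{hk}\eta_k\,B(p_h,p_k),\qquad B_i(p,q)=\sum_j\big(p_jq_if_{ji}(y)-p_iq_jf_{ij}(y)\big).\tag{1}$$

**Assumption 1.** The rates are $f_{ij}(y)=g(Kr_i(y),Kr_j(y))$, where $K>0$ is the *selection strength*. The function $g$ is $C^1$ near the origin, with $g(0,0)>0$ and $\partial_2g(0,0)>0$. Moreover, either $\partial_1g(0,0)<0$ or $g$ does not depend on its first argument.

Weak selection means that $K$ is small. Put $g_0=g(0,0)$ and $g_1=\partial_2g(0,0)-\partial_1g(0,0)>0$. As $K\to0$, uniformly over bounded rewards,
$$B(p,q)\to g_0(q-p),\qquad K^{-1}B(p,p)\to g_1V(p,r(y)).\tag{2}$$

**Example 1.** Sigmoid imitation corresponds to $g(u,v)=1/(1+e^{u-v})$. The replicator mechanism $f_{ij}=c+r_j$ corresponds to $g(u,v)=1+v$ and $K=1/c$, after rescaling $W$. In a fully mixed population, every value of $c$ gives the same replicator equation.

### B. Classes of games

The designer knows that the game lies in a class $\mathcal C$. Fix $\mathcal S\subseteq\mathcal A$. A *belief* is a finitely supported probability measure $\mu$ on $\mathcal Y_{\mathcal S}$. Define
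$$\underline r_{ij}(\mu)=\sum_z\mu(z)\inf_{r\in\mathcal C}r_{ij}(z),\qquad d(r,r')=\max_{i,j\in\mathcal S,\;y\in\mathcal Y_{\mathcal S}}|r_{ij}(y)-r'_{ij}(y)|.$$

**Assumption 2.** The games in $\mathcal C$ have a common bound and a common Lipschitz constant, $|\mathcal S|\ge3$, and:

(a) for every $i\in\mathcal S$, some belief $\mu^i$ satisfies $\underline r_{ij}(\mu^i)>0$ for all $j\in\mathcal A\setminus\{i\}$;

(b) for all distinct $i,j,l\in\mathcal S$, some belief $\mu^{ijl}$ satisfies $\underline r_{il}(\mu^{ijl})+\underline r_{lj}(\mu^{ijl})>0$.

For a single game, (a) says that each action of $\mathcal S$ is the unique best reply to some belief. Condition (b) then follows with $\mu^{ijl}=\mu^i$.

**Example 2 (Crowding).** Let $\mathcal S=\mathcal A$ and $|\mathcal A|\ge3$. Let $\mathcal C_L$ consist of all $L$-Lipschitz games such that
$$r_j(e_j)\le-|\mathcal A|,\qquad -1\le r_i(e_j)\le0\quad(i\ne j).$$
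Thus an action is poor when everybody plays it, and no further structure is required. Condition (a) holds with $\mu^i$ uniform on the vertices other than $e_i$, since $\underline r_{ij}(\mu^i)\ge1/(|\mathcal A|-1)$. Condition (b) holds with the point mass at $e_j$, where the sum is at least $|\mathcal A|-2$.

## III. What a static network can implement

Our main result allows several targets, which share the time equally. The basic case is $Q=1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $F_1,\dots,F_Q:\mathcal C\to\mathcal Y_{\mathcal S}$ be arbitrary maps, and let $0<\varepsilon<1$. For every sufficiently small $K$, there exist*

- *a community network with all $W_{hk}>0$ and a community $*$ of size at least $1-\varepsilon$, and*
- *a nonempty open set $\mathcal O$ of fully supported system states, which places no constraint on $p_*$,*

*with the following property. For every $r\in\mathcal C$ and every solution of (1) starting in $\mathcal O$, there are disjoint sets of times $\mathcal T_1,\dots,\mathcal T_Q$, each of lower density at least $(1-\varepsilon)/Q$, such that at every $t\in\mathcal T_q$*
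$$\|y(t)-F_q(r')\|\le\varepsilon\quad\text{for some }r'\in\mathcal C\text{ with }d(r,r')\le\varepsilon.\tag{3}$$
*The conclusion persists under all sufficiently small measurable perturbations of the right-hand side of (1) that keep each $p_h$ in $\mathcal Y$.*

The proof is given in Section IV. If $F_q$ is uniformly continuous with respect to $d$, then (3) places $y(t)$ near $F_q(r)$. The form (3) also covers discontinuous objectives, as the next two corollaries require.

**Corollary 1 (Social optimum without tolls).** *Let Assumption 1 hold. Consider the games in $\mathcal C_L$ of the form $r_i(y)=-c_i(y_i)$, with social cost $C_r(y)=\sum_iy_ic_i(y_i)$. For every $\varepsilon>0$ and all small enough $K$, there are one connected network and one nonempty open set of initial states from which, in all these games,*
$$\limsup_{T\to\infty}\frac1T\int_0^TC_r(y(t))\,dt\le\min_{\mathcal Y}C_r+\varepsilon.$$

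*Proof.* Let $F_1(r)$ minimize $C_r$, and apply Theorem 1 with accuracy $\varepsilon'$. Suppose that $d(r,r')\le\varepsilon'$, and put $\Delta_i=c_i-c_i'$. Since there is a third action, the values $y_i=x$ and $y_j=0$ are feasible for all $x\in[0,1]$ and $i\ne j$. Hence $|\Delta_i(x)-\Delta_j(0)|\le\varepsilon'$.

It follows that all the functions $\Delta_i$, and therefore $C_r-C_{r'}$, are within $2\varepsilon'$ of one constant. So $F_1(r')$ is $4\varepsilon'$-optimal for $r$. The social costs are uniformly bounded and uniformly Lipschitz, so the average excess cost is $O(\varepsilon')$. ∎

**Corollary 2 (Approximate equilibrium).** *Let Assumption 1 hold. For every $\varepsilon>0$ and all small enough $K$, there are one connected network and one nonempty open set of initial states from which, in every game of $\mathcal C_L$, the inequality $\max_ir_i(y)-y^\top r(y)\le\varepsilon$ holds on a set of times of lower density at least $1-\varepsilon$.*

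*Proof.* Let $F_1(r)$ be any Nash equilibrium of $r$. The left-hand side equals $\max_i\sum_jy_jr_{ij}(y)$. It is uniformly Lipschitz in $y$, and changes by at most $d(r,r')$ when $r$ is replaced by $r'$. Apply Theorem 1 with a smaller accuracy. ∎

We now turn to the limits of network design. Put $\mathcal A^0=\mathcal A$. Obtain $\mathcal A^{m+1}$ from $\mathcal A^m$ by deleting each action $j$ for which some $\alpha\in\mathcal Y$ satisfies $\alpha^\top r>r_j$ on $\mathcal Y_{\mathcal A^m}$. The actions that are never deleted form the set $\mathcal R$ of *rationalizable* actions. The following is proved in Appendix A.

**Proposition 1.** *Let Assumption 1 hold and fix a game. There is $K_0>0$, independent of the network, such that for $K\le K_0$, on every connected network and from every fully supported initial state, $y_j(t)\to0$ for all $j\notin\mathcal R$.*

Call a game *nondegenerate* if each $i\in\mathcal R$ is the unique best reply to some belief on $\mathcal Y_{\mathcal R}$. For every $r$, the game $r+b$ is nondegenerate for almost every constant vector $b$. Indeed, consider
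$$v_{\mathcal S,i}(b)=\max_\mu\min_{j\ne i}\Big(b_i-b_j+\sum_z\mu(z)r_{ij}(z)\Big),$$
where $\mu$ ranges over the beliefs on $\mathcal Y_{\mathcal S}$. These finitely many functions have slope one in $b_i$, so they are all nonzero for almost every $b$. By the minimax theorem, $v_{\mathcal R,i}(b)\ge0$ when $\mathcal R$ is the rationalizable set of $r+b$ and $i\in\mathcal R$.

Call a probability measure $\nu$ on $\mathcal Y$ *sustainable* if the following holds for every $\varepsilon>0$ and all small enough $K$. On some connected network, and from a nonempty open set of initial states, every limit point of the occupation measures $\frac1T\int_0^T\delta_{y(t)}dt$ is within Wasserstein distance $\varepsilon$ of $\nu$.

**Theorem 2.** *Let Assumption 1 hold, and consider a nondegenerate game with $|\mathcal R|\ge3$. A probability measure is sustainable if and only if it is supported on $\mathcal Y_{\mathcal R}$.*

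*Proof.* Necessity follows from Proposition 1, since every nonempty open set contains fully supported states. For sufficiency, approximate $\nu$ by the uniform measure on a list of $Q$ points of $\mathcal Y_{\mathcal R}$. Then apply Theorem 1 with $\mathcal C=\{r\}$, $\mathcal S=\mathcal R$, and these points as targets. ∎

**Example 3.** Consider the congestion game $r(y)=(-2y_0,-4y_1,-6y_2)$ of [1, Example 6]. On every undirected connected network, the population state of every fully supported solution converges to the Nash equilibrium, whose social cost is $12/11$. Each action is the unique best reply when it alone is unused, so Theorem 2 applies. For small $K$, some directed connected network therefore keeps the population, from an open set of initial states, within $0.01$ of the worst state $(0,0,1)$ for 99% of the time. The social cost of that state is $6$.

**Remark 1.** Theorem 2 can fail with two rationalizable actions. In a two-action game with $r_{12}$ increasing in $y_1$, sigmoid imitation on a connected network is cooperative and irreducible. Almost every solution then approaches the set of rest points [13], which correspond to restricted Nash equilibria [1, Theorem 1].

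## IV. Construction of the network

Throughout this section, the data of Theorem 1 are fixed.

### A. A sparse probing schedule

Choose a finite set $\mathcal Z\subset\mathcal Y_{\mathcal S}$ that contains the vertices $e_i$, $i\in\mathcal S$, and the supports of the beliefs in Assumption 2. The *test values* of a game are the numbers $r_{ij}(z)$, for distinct $i,j\in\mathcal S$ and $z\in\mathcal Z$. Let $m_0$ be their number. Take $\mathcal Z$ so dense that $d(r,r')\le\varepsilon$ whenever all test values of $r$ and $r'$ agree to within $\varepsilon/2$.

Fix an integer $G\ge4m_0/\varepsilon$ and the grids
$$\Gamma_\sigma=\tfrac\varepsilon2(\mathbb Z+\sigma/G),\qquad\sigma=1,\dots,G.$$
A game is *$\sigma$-clear* if all its test values are at distance at least $\varepsilon/(5G)$ from $\Gamma_\sigma$. Each test value violates this for at most one $\sigma$. So every game is $\sigma$-clear for at least $G-m_0$ indices.

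Group the $\sigma$-clear games into finitely many *$\sigma$-classes*, according to the intervals of $\mathbb R\setminus\Gamma_\sigma$ that contain their test values. Each class $\mathcal D$ has $d$-diameter at most $\varepsilon$. Choose a representative $r^{\mathcal D}$ in it.

The next lemma is proved in Appendix B.

**Lemma 1.** *For all large $N$, one can mark at most $\varepsilon N/4$ residues modulo $N$, not including $N-1$, and give each marked residue $a$ a label $z_a\in\mathcal Z$, so that the following holds. For all $z,z'\in\mathcal Z$ and $2\le\Delta\le N-2$, there is $b$ such that $b,b+1$ have label $z$ and $b+\Delta,b+\Delta+1$ have label $z'$.*

The residue $N-1$ is *idle*. Distribute the other unmarked residues as evenly as possible among the pairs $(q,\sigma)$. Fix $N$ so large that
$$(G-m_0)\Big\lfloor\frac{N-1-\varepsilon N/4}{QG}\Big\rfloor\ge\Big(1-\frac{3\varepsilon}4\Big)\frac{N+1}Q.\tag{4}$$

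A *situation* is a pair $s=(a,\mathcal D)$ of one of two kinds, each with a target $y^s$:

- $a$ is marked, $\mathcal D=\mathcal C$, and $y^s=z_a$;
- $a$ is assigned to $(q,\sigma)$, $\mathcal D$ is a $\sigma$-class, and $y^s=F_q(r^{\mathcal D})$.

There are finitely many situations.

### B. Rounds and clock

For now, $y(t)$ and $u(t)$ are arbitrary measurable signals in $\mathcal Y$. The reward signal is $\rho(t)=r^t(y(t))$, where $t\mapsto r^t\in\mathcal C$ is piecewise constant. Integers $M>D\ge2$ and reals $0<\zeta<w\le1/8$ will be chosen later.

Time is divided into *rounds* $n\in\mathbb Z$. Round $n$ has an offset $\phi_n\in\mathbb R$ and consists of the *cells*
$$I_{n,a}=nN+a+\phi_n+[0,1],\qquad a=0,\dots,N-1.$$
The *$\zeta$-core* of a cell is obtained by removing an interval of length $\zeta$ at each end. A round is *regular* if $\|y(t)-z_a\|\le\zeta$ on the $\zeta$-core of each of its marked cells. Since the idle residue is unmarked, consecutive marked cells belong to the same round.

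Call two actions of $\mathcal S$ by the names $1$ and $2$. By Lemma 1 with $\Delta=2$, there are $b_{zz'}\in\{2,\dots,N-3\}$ such that the residues $b_{zz'}-2,\dots,b_{zz'}+1$ have labels $z,z,z',z'$. Define
$$\xi_n(\tau)=\sum_{z,z'}\mu^2(z)\mu^1(z')\,(\rho_1-\rho_2)(nN+b_{zz'}+\tau),\qquad\chi_n(\tau)=\frac1w\int_{\tau-w}^\tau\xi_n.$$

**Lemma 2.** *There are $c_0,\zeta_0>0$ such that the following holds whenever $\zeta\le\zeta_0w$ and round $n$ is regular. On the interval $|\tau-\phi_n|\le3/2$, the function $\chi_n$ has a unique zero $\psi_n$, and $\phi_n<\psi_n<\phi_n+w$. On the same interval,*
$$\chi_n(\tau)\le-c_0\zeta\ \text{ if }\tau\le\psi_n-\zeta/2,\qquad\chi_n(\tau)\ge c_0\zeta\ \text{ if }\tau\ge\psi_n+\zeta/2.$$

*Proof.* Let $2c_0=\min\{\underline r_{12}(\mu^1),\underline r_{21}(\mu^2)\}$ and $x=\tau-\phi_n$. Suppose that $\zeta$ is small and that $x$ is at distance at least $\zeta$ from the integers. Regularity gives $\xi_n\le-c_0$ if $-2<x<0$, and $\xi_n\ge c_0$ if $0<x<2$.

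Since $\xi_n$ is uniformly bounded, for small $\zeta/w$ we get $\chi_n\le-c_0/2$ when $-3/2\le x\le\zeta$, and $\chi_n\ge c_0/2$ when $w-\zeta\le x\le3/2$. In between,
$$\chi_n'(\tau)=\frac{\xi_n(\tau)-\xi_n(\tau-w)}w\ge\frac{2c_0}w$$
almost everywhere. The claims follow. ∎

The network will start each round according to the rule
$$\phi_n=\min\{\psi_{n-D},\psi_{n-D-1}\}.\tag{5}$$
Put $\lambda=e^{-2N-1}/8$. Round $n$ is *prepared* if:

(P1) rounds $n-M,\dots,n-1$ are regular;

(P2) rule (5) holds, and $\phi_{n-M},\dots,\phi_n$ are within $1/8$ of one another;

(P3) $u_i(t)\ge\lambda$ for all $i\in\mathcal S$ and $(n-M+1)N\le t-\phi_n\le(n-1)N$.

The situation $(a,\mathcal D)$ *occurs* at time $t$ if $t$ lies in the $\zeta/2$-core of $I_{n,a}$ for a prepared round $n$, and $r^{t'}\in\mathcal D$ for all $t'\in[t-MN,t]$.

### C. Computing by mixing and selection

A *circuit* is a finite rooted tree whose nodes take values in $\mathcal Y$ at each time $t$. There are three kinds of nodes.

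- A *leaf* with delay $\theta$ has value $u(t-\theta)$.
- A *mixing node* takes a fixed convex combination of the values of its children.
- A *selection node* with delay $\theta$ and gain $\beta\ge0$ maps the value $q$ of its only child to
$$q\star\beta R_\theta(t),\qquad R_\theta(t)=\frac1w\int_{t-\theta-w}^{t-\theta}\rho.$$

Along each path from the root, successive delays must increase by at least one. The value of the root is denoted by $\Psi(t)$.

The next lemma is the main step. Its passage from pairs of situations to all situations is modeled on the interpolation argument of Baker and Pixley [14].

**Lemma 3.** *There exist $D$, $M$, and $\zeta_1\in(0,\zeta_0]$ with the following property. For all $w\le1/8$ and $\zeta\le\zeta_1w$, some circuit with delays in $[2N,(M-1)N]$ satisfies, for all signals,*
$$\|\Psi(t)-y^s\|\le\zeta/5\quad\text{whenever a situation }s\text{ occurs at }t.$$

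*Proof.* A *word* $\omega$ is a map from a set of situations to $\mathcal S$. It is *computable* if there is a tree with prescribed delays such that, for every $\delta>0$, suitable weights and gains give $\|\Psi(t)-e_{\omega(s)}\|\le\delta$ whenever a situation $s$ in its domain occurs. Restrictions of computable words are computable.

Except in the clock blocks of Step 3, delays will be prescribed only modulo $N$, and those of the leaves are free. The trees will not depend on $D,M,w,\zeta$. Step 6 selects $D$, $M$, and the actual delays.

Weights and gains are chosen from the root towards the leaves. Once those of a node are fixed, its value is a uniformly Lipschitz function of its inputs, because $\rho$ is bounded. We may thus treat a computable input as an exact vertex on its domain. Off its domain, it is an arbitrary point of $\mathcal Y$. We also use the bound
$$\|q\star\beta v-e_i\|\le2e^{-\beta c}/q_i\quad\text{if }v_i-v_j\ge c\text{ for all }j\ne i\text{ with }q_j>0.\tag{6}$$

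*Step 1: reading beliefs.* Suppose that $b,b+1$ have label $z$, and let $\theta\equiv a-b-\frac12\pmod N$. Let $t\in I_{n,a}$, with round $n$ prepared. By (P2), the interval $[t-\theta-w,t-\theta]$ lies in cells $b,b+1$ of one of the previous $M$ rounds. By (P1),
$$R_{\theta,i}(t)-R_{\theta,j}(t)\ge\inf_{r\in\mathcal C}r_{ij}(z)-O(\zeta/w)\tag{7}$$
for all $i,j$. If $(a,\mathcal D)$ occurs at $t$, the infimum may be taken over $\mathcal D$. We choose $\zeta_1$ so that the error term is less than a quarter of each of the finitely many fixed margins used below.

Call two residues $0\le a<a'\le N-2$ *far* if $a'-a\ge2$. By Lemma 1, a single delay reads any given $z$ during cell $a$ and any given $z'$ during cell $a'$. Given beliefs $\mu,\mu'$, place in series one selection node for each pair $(z,z')$, with gain $\beta\mu(z)\mu'(z')$. The series acts as $q\mapsto q\star\beta v(t)$, where, up to $O(\zeta/w)$,
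$$v_i-v_j\ge\underline r_{ij}(\mu)\ \text{ in cell }a,\qquad v_i-v_j\ge\underline r_{ij}(\mu')\ \text{ in cell }a'.$$
We say that the series *reads* $\mu$ at $a$ and $\mu'$ at $a'$.

A *window* is a pair $\{a-1,a\}$ of non-idle residues. Lemma 1 provides four consecutive residues with any given label. Hence any one belief can be read at both residues of a window.

*Step 2: gates.* In Steps 2–4, all situations have their residues in a fixed window $\{a-1,a\}$. Three operations are available.

*Constants.* Apply to a leaf a series that reads $\mu^i$. By (P3), (6), and Assumption 2(a), the constant word $i$ is computable.

*Disjunction.* Average two inputs and read $\mu^i$. As $\beta\to\infty$, the output tends to $e_i$ if at least one input is $e_i$, whatever the other may be. If both inputs are the same vertex, the output is that vertex.

*Exchange.* Let $i,j,l\in\mathcal S$ be distinct. By Assumption 2(b), there is $c$ with
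$$-\underline r_{lj}(\mu^{ijl})<c<\underline r_{il}(\mu^{ijl}).$$
Mix two inputs in the proportion $1:e^{\beta c}$ and read $\mu^{ijl}$. For inputs $(e_i,e_l)$, the masses of $i$ and $l$ in the output have ratio $e^{\beta(v_i-v_l-c)}$, which tends to infinity. For inputs $(e_j,e_l)$, the corresponding ratio tends to zero. Thus, in the limit,
$$(i,l)\mapsto i,\qquad(j,l)\mapsto l,\qquad(i',i')\mapsto i'\ \text{ for every }i'.\tag{8}$$

*Step 3: distinguishing two situations.* We show that any two distinct situations receive different values from some computable word.

Suppose first that they have the same residue. Their classes are then separated by a test value $r_{ij}(z)$ and a grid point $c$, with margin $\varepsilon/(5G)$. Mix the constants $i$ and $j$ in the proportion $1:e^{\beta c}$, and read the point mass at $z$. By (7), the output tends to $e_i$ on one class and to $e_j$ on the other.

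Suppose now that their residues are $a-1$ and $a$. For $J\in\{D,D+1\}$, form a *clock block*: a series of selection nodes with delays $JN+a-b_{zz'}$ and gains $\beta\mu^2(z)\mu^1(z')$. In round $n$, it multiplies the ratio between the masses of actions $1$ and $2$ by
$$\exp\big(\beta\chi_{n-J}(t-nN-a)\big).$$
Apply each of the two blocks to the average of the constants $1$ and $2$. By Lemma 2 and (5), both outputs tend to $e_2$ on the $\zeta/2$-core of $I_{n,a-1}$. On the $\zeta/2$-core of $I_{n,a}$, the block that attains the minimum in (5) has output tending to $e_1$. These limits are uniform. The disjunction of the two outputs, with $i=1$, computes the word equal to $2$ at residue $a-1$ and to $1$ at residue $a$.

*Step 4: all words on a window.* Call two disjoint sets of situations $E,E'$ *separable* if, for some distinct $i,j\in\mathcal S$, the word equal to $i$ on $E$ and to $j$ on $E'$ is computable.

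By (8), an exchange with a third constant $l$ replaces either of the two values by $l$. Since $|\mathcal S|\ge3$, such moves connect all ordered pairs of distinct actions. So separability does not depend on $(i,j)$, and it is symmetric in $E,E'$.

By disjunction, if $E_1$ and $E_2$ are each separable from $E'$, then so is $E_1\cup E_2$. Distinct singletons are separable by Step 3. Taking unions on one side and then on the other, all words with at most two values are computable.

Proceed by induction on the number of values. Let $\omega$ take three distinct values $i,j,l$. Obtain $\omega'$ from $\omega$ by replacing $l$ with $j$, and $\omega''$ from $\omega$ by replacing $i$ with $l$. Both have fewer values than $\omega$, and (8) applied to $(\omega',\omega'')$ gives $\omega$.

*Step 5: all words.* Use induction on the size of the domain of $\omega$. If no two of its situations have far residues, the domain lies in a window and Step 4 applies.

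Otherwise, let $s,s'$ have far residues. By induction, $\omega$ is computable after deleting $s$ from its domain, and also after deleting $s'$. Average the two outputs. Then read $\mu^{\omega(s)}$ at the residue of $s$ and $\mu^{\omega(s')}$ at the residue of $s'$.

At $s$ and at $s'$, the required action has mass at least $1/2$ before selection, so (6) applies. At every other situation of the domain, both inputs are the required vertex, and selection leaves it unchanged. Hence $\omega$ is computable.

*Step 6: assembly.* The map $s\mapsto y^s$ is the convex combination of the maps $s\mapsto e_{\omega(s)}$, over all words defined on all situations, with weights $\prod_sy^s_{\omega(s)}$. A final mixing node produces it with any desired accuracy.

It remains to fix the delays. Give the root depth one, let $\bar m$ be the depth of the tree, and set $D=2\bar m+3$. The input of a clock block involves only constants, so each path meets at most one such block. The delays within a block are distinct integers in $((D-1)N,(D+2)N)$. Its nodes commute, so we can put them in increasing order.

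Give any other selection node or leaf at depth $m$ the delay in $[2mN,(2m+1)N)$ that has the prescribed residue. Add $(D+2)N$ if it lies beyond a clock block. Delays then increase as required. Finally, take $M>D$ so large that all of them are at most $(M-1)N$. ∎

### D. From circuits to communities

By (2), under weak selection, meetings between communities produce averaging, while frequent meetings within a community produce selection. This leads to the equations
$$\dot p_h=\sum_{k\ne h}A_{hk}(p_k-p_h)+\gamma_hV(p_h,\rho(t)),\qquad A_{hk},\gamma_h\ge0.\tag{9}$$
We say that absolutely continuous signals in $\mathcal Y$ satisfy an equation *up to $\delta$* if its two sides differ by at most $\delta$ almost everywhere. The next lemma is proved in Appendix C.

**Lemma 4.** *Given a circuit and $\varepsilon'>0$, there exist a finite set of relay communities, coefficients in (9) that link them to one another and to an input $p_0$, a fixed convex combination $\widehat\Psi$ of their states, and $\delta,H>0$, with the following property. If $p_0=u$ is $3$-Lipschitz and the relays satisfy (9) up to $\delta$ on $[t_0,\infty)$, then*
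$$\|\widehat\Psi(t)-\Psi(t)\|\le\varepsilon'\qquad\text{for all }t\ge t_0+H.$$

### E. Proof of Theorem 1

*The network.* Take $D,M,\zeta_1$ from Lemma 3, and put
$$w=\frac1{8(D^2+D+M)},\qquad\zeta=\min\{\zeta_1w,\;w/4,\;\varepsilon/8\}.$$
Take the circuit of Lemma 3, and its relays from Lemma 4 with $\varepsilon'=\zeta/5$. Decrease $\delta$ so that $\delta\le\min\{\lambda,\zeta/5\}$. Choose $\Lambda\ge1$ with $2e^{-\Lambda\zeta/2}\le\zeta/5$. Add two communities, $0$ and $*$, with intended equations
$$\dot p_0=y-p_0,\qquad\dot p_*=\Lambda(\widehat\Psi-p_*).\tag{10}$$
With $y$ replaced by $p_*$, these have the form (9). This extends $A$ and $\gamma$ to all communities.

Choose positive sizes with $\eta_*=1-\delta'$, where $0<\delta'\le\varepsilon$, and set
$$W_{hk}=\frac{A_{hk}+\delta'}{g_0\eta_k}\quad(h\ne k),\qquad W_{hh}=\frac{\gamma_h+\delta'}{g_1K\eta_h}.$$
Let $\delta'$ and $K$ be small. Then $\|y-p_*\|\le\delta$. By (2), for every $r\in\mathcal C$, every solution of (1) satisfies (9) and (10) up to $\delta/2$, with $\rho=r(y)$. Below we use only that these equations hold up to $\delta$. This proves the assertion about perturbations.

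*The initial states.* We supply a fictitious past. Fix $r^\circ\in\mathcal C$. For $n<0$, put $\phi_n=0$. For $t<0$, put $r^t=r^\circ$, and let $y(t)$ equal $z_a$ on the marked cells and $e_1$ elsewhere. All negative rounds are then regular.

Starting from any state at $t_0=-H-(M+2)N$, solve the exact equations of community $0$ and of the relays up to time zero. Call this solution $p^\circ$. For small $\delta''>0$ and any constants $q_h\in\mathcal Y$, the signals
$$(1-\delta'')p_h^\circ(t)+\delta''q_h\qquad(h\ne*)\tag{11}$$
satisfy the same equations up to $\delta$.

Let $\mathcal O$ consist of the values of (11) at time zero, with each $q_h$ in the interior of $\mathcal Y$, together with an arbitrary $p_*$. This set is nonempty and open, its states are fully supported, and it does not depend on the true game.

Now fix $r\in\mathcal C$ and a solution starting in $\mathcal O$. Put $r^t=r$ for $t\ge0$. Extend the solution to negative times by (11), and put $u=p_0$. By (10), $u$ is $3$-Lipschitz. Lemma 4 gives $\|\widehat\Psi(t)-\Psi(t)\|\le\zeta/5$ for all $t\ge0$.

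*The induction.* Let $n\ge0$. Suppose that all earlier rounds are regular, and that the offsets of rounds $0,\dots,n-1$ obey (5). Define $\phi_n$ by (5). We show that round $n$ is prepared and regular.

Condition (P1) is immediate. For (P2), Lemma 2 gives
$$0\le\phi_m-\min\{\phi_{m-D},\phi_{m-D-1}\}\le w\qquad\text{for all }m\le n,\tag{12}$$
the case $m<0$ being trivial. Put $n_0=n-M-D^2$, and let $n_1$ minimize $\phi_m$ over $n_0-D\le m\le n_0$. By the lower bound in (12), all offsets after $n_0$ are at least $\phi_{n_1}$. Every integer at least $D^2$ is a sum of terms equal to $D$ or $D+1$. Iterating the upper bound in (12) therefore gives
$$\phi_{n_1}\le\phi_m\le\phi_{n_1}+(m-n_1)w\le\phi_{n_1}+\tfrac18\qquad(n-M\le m\le n).$$
This proves (P2). The same argument shows that any two consecutive earlier offsets differ by at most $1/8$.

For each $t$ in the range of (P3), the interval $[t-2N-1,t]$ contains a regular round. That round has a cell with label $e_i$, so $y_i\ge1/2$ for a duration of at least $1/2$. By (10),
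$$u_i(t)\ge\tfrac14e^{-2N-1}-\delta\ge\lambda.$$
Thus round $n$ is prepared. Since $\phi_n\ge0$, its cells lie in $[0,\infty)$.

Suppose that a situation $s=(a,\mathcal D)$ occurs throughout the $\zeta/2$-core of $I_{n,a}$. There, $\|\widehat\Psi-y^s\|\le2\zeta/5$. Integrating (10), we obtain on the $\zeta$-core
$$\|y-y^s\|\le2e^{-\Lambda\zeta/2}+\frac{2\zeta}5+\frac\delta\Lambda+\delta\le\zeta.\tag{13}$$
For a marked residue $a$, the situation $(a,\mathcal C)$ does occur throughout that core. So round $n$ is regular, and the induction is complete.

*The long-run behavior.* Let $\mathcal T_q$ be the union of the $\zeta$-cores of the cells $I_{n,a}$ such that $n\ge M$, the residue $a$ is assigned to a pair $(q,\sigma)$, and $r$ is $\sigma$-clear. These sets are disjoint, because the idle cell absorbs the change of offset between rounds.

In each of these cells, the situation $(a,\mathcal D)$ occurs, where $\mathcal D$ is the $\sigma$-class of $r$. So (13) gives (3) with $r'=r^{\mathcal D}$. Finally, a new round starts at least every $N+1$ time units. By (4), the lower density of $\mathcal T_q$ is at least
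$$(1-2\zeta)\Big(1-\frac{3\varepsilon}4\Big)\frac1Q\ge\frac{1-\varepsilon}Q.\qquad∎$$

## V. Conclusion

Under weak selection, a static directed network of ordinary imitators can act as an adaptive controller. Within any class of games satisfying Assumption 2, and from an open set of initial states, it can identify the game and hold the population near a prescribed target for most of the time. For nondegenerate games with at least three rationalizable actions, iterated dominance is the only restriction on sustainable outcomes. Convergence to equilibrium in potential games therefore depends on the structure of the network, and does not follow from connectivity.

Three questions remain open. The first is what can be sustained at a fixed selection strength as the accuracy tends to zero. The second is whether the controller can start by itself from a state in which all communities are alike. The third is how many communities are needed, since our construction gives no useful bound.

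## Appendix

### A. Proof of Proposition 1

We combine the product function used for fully mixed populations [3], [4] with a comparison argument. Put $P_{hk}=W_{hk}\eta_k$ and write (1) as
$$\dot p_{ih}=a_{ih}\sum_kP_{hk}p_{ik}-b_{ih}p_{ih},\qquad a_{ih}=\sum_lp_{lh}f_{li},\quad b_{ih}=\sum_{k,l}P_{hk}p_{lk}f_{il}.\tag{14}$$
Along a solution, this is an irreducible cooperative linear system for each $i$. Full support therefore gives $p_{ih}(t)>0$ for all $i,h$ and $t>0$.

Assume inductively that $y(t)$ approaches $\mathcal Y_{\mathcal A^m}$. Let $j$ be deleted at the next stage because of $\alpha$. Fix a neighborhood of $\mathcal Y_{\mathcal A^m}$ on which $\alpha^\top r-r_j$ has a positive lower bound. Eventually, $y(t)$ stays in it. Uniformly over networks and states,
$$\sum_i\alpha_i\log a_{ih}-\log a_{jh}=K\,\frac{\partial_2g(0,0)}{g_0}\,(\alpha^\top r-r_j)+o(K),$$
$$\sum_i\alpha_if_{il}-f_{jl}=K\,\partial_1g(0,0)\,(\alpha^\top r-r_j)+o(K).$$
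The second left-hand side is exactly zero if $g$ does not depend on its first argument. So, for $K$ below a threshold independent of the network, there is $c>0$ such that eventually
$$\prod_ia_{ih}^{\alpha_i}\ge a_{jh}+cK,\qquad\sum_i\alpha_ib_{ih}\le b_{jh}.$$

Let $\pi_h=\prod_ip_{ih}^{\alpha_i}$. By the inequality between arithmetic and geometric means,
$$\dot\pi_h\ge\Big(\prod_ia_{ih}^{\alpha_i}\Big)\sum_kP_{hk}\pi_k-b_{jh}\pi_h\ge a_{jh}\sum_kP_{hk}\pi_k-b_{jh}\pi_h+\kappa\pi_h,$$
where $\kappa=cK\min_hP_{hh}>0$. Thus $e^{-\kappa t}\pi$ is a positive supersolution of (14) for action $j$. By comparison, $p_{jh}(t)\le Ce^{-\kappa t}\pi_h(t)\to0$. There are finitely many deletions, so one $K_0$ serves for all of them. ∎

### B. Proof of Lemma 1

Mark each residue other than $N-1$ independently with probability $\varepsilon/16$, and choose the labels independently and uniformly. By Markov's inequality, more than $\varepsilon N/4$ residues are marked with probability at most $1/4$.

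Fix $\Delta,z,z'$. Each of the $N$ quadruples $(b,b+1,b+\Delta,b+\Delta+1)$ has distinct entries and meets at most $16$ of these quadruples. At most four contain $N-1$. So at least $(N-4)/16$ of them are pairwise disjoint and avoid $N-1$. The probability that some required pattern is missing is therefore at most
$$N|\mathcal Z|^2\Big(1-\Big(\frac{\varepsilon}{16|\mathcal Z|}\Big)^4\Big)^{(N-4)/16},$$
which tends to zero as $N\to\infty$. ∎

### C. Proof of Lemma 4

For $\ell>0$ and $\gamma\ge0$, consider the operator
$$(T_{\ell,\gamma}q)(t)=q(t-\ell)\star\gamma\int_{t-\ell}^t\rho.$$
The output $\Psi$ is obtained from $u$ by finitely many such operators and convex combinations. Indeed, a selection node with delay $\theta$ is $T_{w,\beta/w}$, acting between the times $t-\theta-w$ and $t-\theta$. Successive delays differ by more than $w$. The gaps between nodes, including the final gap up to time $t$, are filled by operators $T_{\ell,0}$. All intermediate signals are Lipschitz, with constants that depend only on the circuit and on the bound on $\rho$.

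Convex combinations are formed exactly by the linear term of (9). It thus suffices to approximate one operator, allowing a small error in its input. The tolerances can then be chosen successively from the root to the leaves.

We use a nonlinear version of the linear chain approximation of delays [15]. Let $q$ have a given Lipschitz constant and let $\|x_0-q\|\le\delta$. Suppose that the relay states $x_1,\dots,x_m$ satisfy, up to $\delta$,
$$\dot x_k=\frac m\ell(x_{k-1}-x_k)+\gamma V(x_k,\rho).$$
Let $U$ be a primitive of $\gamma\rho$. Let $\tilde q$ and $\tilde U$ be mollifications of $q$ and $U$ that are within $\delta$ of them. For $0\le\tau\le\ell$, put
$$X(\tau,t)=\tilde q(t-\tau)\star\big(U(t)-\tilde U(t-\tau)\big).$$
This is defined from some time $t_1$ on, where $t_1$ exceeds the starting time by a fixed amount.

Direct differentiation gives $\partial_tX+\partial_\tau X=\gamma V(X,\rho)$ for almost every $t$. Moreover, $\|\partial_\tau^2X\|$ has a bound that depends on $\delta$, but not on $m$ or on the signals. For large $m$, the signals $X_k(t)=X(k\ell/m,t)$ therefore satisfy the chain equations up to $\delta$.

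The errors $E_k=\|x_k-X_k\|$ obey $E_k\le2$ and
$$E_0\le C_1\delta,\qquad\dot E_k\le\frac m\ell(E_{k-1}-E_k)+C_2E_k+2\delta,$$
where $C_1\ge2$ and $C_2$ are independent of $\delta$ and $m$. Put $\kappa=(1-(C_2+1)\ell/m)^{-1}$. Since
$$\frac m\ell(\kappa^{k-1}-\kappa^k)=-(C_2+1)\kappa^k,$$
the functions $\kappa^k(2e^{-(t-t_1)}+C_1\delta)$ form a supersolution. For large $m$, comparison gives
$$E_m(t)\le e^{2(C_2+1)\ell}\big(2e^{-(t-t_1)}+C_1\delta\big).$$
Finally, $\|X(\ell,t)-(T_{\ell,\gamma}q)(t)\|\le C_3\delta$, with $C_3$ independent of $\delta$ and $m$. Any accuracy is reached by choosing first $\delta$, then $m$, and then the waiting time. ∎

## References

[1] G. Como, F. Fagnani, and L. Zino, "Imitation dynamics in population games on community networks," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021. arXiv:2009.10020.

[2] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

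[3] L. Samuelson and J. Zhang, "Evolutionary stability in asymmetric games," *J. Econ. Theory*, vol. 57, 1992.

[4] J. Hofbauer and J. W. Weibull, "Evolutionary selection against dominated strategies," *J. Econ. Theory*, vol. 71, 1996.

[5] N. Masuda, "Oscillatory dynamics in evolutionary games are suppressed by heterogeneous adaptation rates of players," arXiv:0803.1023, 2008.

[6] P. Mertikopoulos and Y. Viossat, "Survival of dominated strategies under imitation dynamics," arXiv:2209.08416, 2022.

[7] A. Govaert, L. Zino, and E. Tegling, "Population games on dynamic community networks," arXiv:2203.00371, 2022.

[8] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," arXiv:2103.03405, 2021.

[9] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled learning dynamics and Nash equilibrium," arXiv:2506.10874, 2025.

[10] W. H. Sandholm, "Evolutionary implementation and congestion pricing," *Rev. Econ. Stud.*, vol. 69, 2002.

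[11] S. Alqithami, "Endogenous information in routing games: Memory-constrained equilibria, recall Braess paradoxes, and memory design," arXiv:2604.11733, 2026.

[12] D. Abreu and A. Sen, "Virtual implementation in Nash equilibrium," *Econometrica*, vol. 59, 1991.

[13] M. W. Hirsch, "Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere," *SIAM J. Math. Anal.*, vol. 16, 1985.

[14] K. A. Baker and A. F. Pixley, "Polynomial interpolation and the Chinese remainder theorem for algebraic systems," *Math. Z.*, vol. 143, 1975.

[15] N. MacDonald, *Time Lags in Biological Models*. Springer, 1978.
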